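# A Sharp Limit on Parallel-in-Time by Temporal Coarsening for a Fully Finite Element Scheme for 2-D Space-fractional Diffusion Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear space-time finite element scheme for two-dimensional space-fractional diffusion on a uniform triangulation. The solvers considered only apply fine and coarse time-grid propagators and form linear combinations, as MGRIT does with any cycle or Krylov acceleration. Let the number of time steps $N$ and the stiffness $\kappa$ tend to infinity, and let the tolerance $\varepsilon$ be small, with $\ell=\log(1/\varepsilon)=O(\log N)$. On uniform temporal meshes with a fixed coarsening factor $m$, the least number of sequential spatial solves that reduces every residual by $\varepsilon$ has order $\min\{\sqrt\kappa\,\ell,\sqrt{N\ell}\}$. It is asymptotic to $\frac12(1-m^{-1/2})\sqrt\kappa\,\ell$ if $\ell\to\infty$ and $\kappa\ell=o(N)$. The lower bound also holds for the solution error with a zero source term. For nonuniform meshes whose steps are at least a fixed fraction of the mean step, we prove a trade-off between depth and coefficient growth. In particular, when the time and space steps are comparable, the MGRIT V-cycle needs polynomially many iterations in the worst case.

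## 1 Introduction

Space-fractional diffusion equations (SFDEs) describe transport with long jumps. Their nonlocality makes each implicit time step expensive, so there is much to gain from computing many steps at once. We consider

$$
\frac{\partial u}{\partial t}=K_x\frac{\partial^{2\beta}u}{\partial|x|^{2\beta}}+K_y\frac{\partial^{2\gamma}u}{\partial|y|^{2\gamma}}+f\ \text{ in }\Omega\times(0,T],\qquad u|_{\partial\Omega}=0,\qquad u(\cdot,0)=u_0, \tag{1.1}
$$

with Riesz derivatives, $\Omega=(0,1)^2$ and $K_x,K_y>0$. By symmetry we take $1/2<\gamma\le\beta<1$.

Parareal [2] and multigrid-reduction-in-time (MGRIT) [3] create concurrency by combining the given time-stepper with steppers on coarser temporal grids. Yue, Shu, Xu, Bu and Pan [1] discretized (1.1) by linear finite elements (FE) in space and time, which leads to Crank–Nicolson propagators. They proposed MGRIT as an optimally scaling solver for it and studied two-level convergence on nonuniform temporal meshes. Later work gave tight two-level bounds [4], multilevel bounds [5] and further estimates for nonuniform meshes [6].

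Crank–Nicolson damps stiff modes weakly, and this is known to harm particular iterations. Wu and Zhou [7] obtained the usual parareal rate for it when the coarsening factor exceeds a threshold that depends on the largest eigenvalue. Friedhoff and Southworth [8], whose work is the closest to ours, showed that two-level convergence can fail to be mesh-independent without L-stability. The optimized coarse propagators of [9] assume a strongly stable fine scheme, which excludes Crank–Nicolson. These results concern given stationary iterations. They leave open whether more levels, other cycles, weights or Krylov acceleration can restore scalability.

The aim of this paper is to show that they cannot, and to find the best performance that they allow. Let $\tau=T/N$, let $\sigma_{\max}$ be the largest spatial eigenvalue, and put $\kappa=\tau\sigma_{\max}/2$. We let $N,\kappa\to\infty$, with a small tolerance $\varepsilon=e^{-\ell}$ and $\ell=O(\log N)$. Consider solvers that only apply propagators with steps $\tau,m\tau,m^2\tau,\ldots$ and form linear combinations. On a uniform mesh, the least number $D$ of sequential spatial solves that reduces every residual by $\varepsilon$ satisfies

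$$
D\asymp\min\{\sqrt\kappa\,\ell,\sqrt{N\ell}\},\qquad D\sim\tfrac12(1-m^{-1/2})\sqrt\kappa\,\ell\quad\text{if }\ell\to\infty,\ \kappa\ell=o(N).
$$

The choice $\tau\asymp h$ balances the error $O(h^2+\tau^2)$ observed in [1], and it gives $D\asymp N^{\beta-1/2}\ell$. The lower bound holds for the actual FE matrices, even if the solver knows their spectrum and adapts to the data. A second lower bound covers all temporal meshes and coarse steps bounded below by a fixed multiple of $\tau$, at the price of involving the size of the solver's coefficients.

Several classical ideas enter the proofs. These are rational Chebyshev functions [10], the Bernstein–Walsh and restricted range inequalities [11], the comparison of discrete and uniform norms [12], and the minimax description of worst-case Krylov convergence [13].

Section 2 recalls the scheme and bounds the gaps in its spectrum. Section 3 proves the lower bounds and constructs a matching algorithm. Section 4 applies the results to the settings of [1], and Section 5 concludes.

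## 2 Space-time FE discretization for SFDEs

Divide $\Omega$ into squares of side $h$ and cut each along the direction $(1,1)$. Let $\mathcal M_h$ and $\mathcal A_h$ be the mass and stiffness matrices of the linear elements vanishing on $\partial\Omega$. After extension by zero, Plancherel's formula turns the spatial bilinear form of [1] into

$$
(2\pi)^{-2}\int_{\mathbb R^2}\big(K_x|\xi_1|^{2\beta}+K_y|\xi_2|^{2\gamma}\big)\,\hat u\,\overline{\hat v}\,d\xi .
$$

The matrix $\mathcal L=\mathcal M_h^{-1}\mathcal A_h$ is self-adjoint and positive definite for the $L^2(\Omega)$ norm $\|v\|^2=v^*\mathcal M_hv$. The propagator with step $s$ is

$$
\Psi(s)=\big(\mathcal M_h+\tfrac s2\mathcal A_h\big)^{-1}\big(\mathcal M_h-\tfrac s2\mathcal A_h\big),
$$

and applying it costs one spatial solve. For time steps $\tau_1,\ldots,\tau_N$ with mean $\tau=T/N$, the scheme of [1] is the system $\mathcal A\mathcal U=\mathcal G$ given by

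$$
\mathcal U_0=\mathcal G_0,\qquad \mathcal U_n-\Psi(\tau_n)\mathcal U_{n-1}=\mathcal G_n,\quad n=1,\ldots,N. \tag{2.1}
$$

If $f=0$, then $\mathcal G_n=0$ for $n\ge1$. We write $\|\mathcal G\|^2=\sum_n\|\mathcal G_n\|^2$.

An adaptive solver might exploit gaps between eigenvalues. The following lemma limits these gaps.

**Lemma 2.1.** *For small $h$, we have $\sigma_{\max}\asymp h^{-2\beta}$, and every $\sigma\in[1,\sigma_{\max}]$ lies within $C\sigma^{1-1/(2\beta)}$ of an eigenvalue of $\mathcal L$.*

*Proof.* Put $S(x)=(2\sin(x/2)/x)^2$. The hat function $\phi$ on the unit grid satisfies $|\hat\phi(\xi)|^2=S(\xi_1)S(\xi_2)S(\xi_1+\xi_2)$. Hence $h^{-2}\mathcal M_h$ and $h^{-2}\mathcal A_h$ are two-level Toeplitz matrices with symbols

$$
\mu(\theta)=\tfrac16\big(3+\cos\theta_1+\cos\theta_2+\cos(\theta_1+\theta_2)\big)\in[\tfrac14,1],
$$

$$
a(\theta)=K_xh^{-2\beta}a_\beta(\theta_1,\theta_2)+K_yh^{-2\gamma}a_\gamma(\theta_2,\theta_1),\qquad a_\beta(\theta)=\sum_{\xi\in\theta+2\pi\mathbb Z^2}|\xi_1|^{2\beta}|\hat\phi(\xi)|^2 .
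$$

For $|\theta_1|\le\pi$, the factor $|\xi_1|^{2\beta}S(\xi_1)=4\sin^2(\theta_1/2)|\xi_1|^{2\beta-2}$ is at most $|\theta_1|^{2\beta}$. Its derivative is at most $4|\theta_1|^{2\beta-1}$ in modulus. The other two factors make the series and its derivatives uniformly summable, because $|S(x)|+|S'(x)|\le C/(1+x^2)$. Therefore $\Sigma=a/\mu$ satisfies

$$
\Sigma(0)=0,\qquad |\nabla\Sigma(\theta)|\le Ch^{-1}(1+|\theta|/h)^{2\beta-1}. \tag{2.2}
$$

The term $\xi=\theta$ gives $\Sigma(\theta_1,0)\ge c|\theta_1/h|^{2\beta}$ for $|\theta_1|\le\pi$. Thus $\sigma_{\max}\le\max\Sigma\asymp h^{-2\beta}$.

Let $1\le\sigma\le\max\Sigma$. There is a point $\theta^0$ with $\Sigma(\theta^0)=\sigma$ and $|\theta^0|/h\le C\sigma^{1/(2\beta)}$. Indeed, if $\sigma\le\Sigma(\pi,0)$, choose it on the segment from $0$ to $(\pi,0)$. Otherwise any solution in $[-\pi,\pi]^2$ will do. By (2.2),

$$
|\Sigma(\theta)-\sigma|\le C\sigma^{1-1/(2\beta)}\big(1+|\theta-\theta^0|^2/h^2\big).
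$$

Fix a nonzero $\chi\in C_0^\infty(\Omega)$ and take the nodal vector $v_j=e^{ij\cdot\theta^0}\chi(jh)$. On the period cell centred at $\theta^0$, the function $|\theta-\theta^0|^2/h^2$ is comparable to the shifted symbol of the five-point operator $-\Delta_h$. Parseval's identity and the bounds on $\mu$ give

$$
\frac{\|(\mathcal L-\sigma)v\|}{\|v\|}\le4\frac{\|(\Sigma-\sigma)\hat v\|_{L^2}}{\|\hat v\|_{L^2}}\le C\sigma^{1-1/(2\beta)}\Big(1+\frac{\|\Delta_h\chi\|_{2}}{\|\chi\|_{2}}\Big).
$$

The last quotient of grid norms is bounded as $h\to0$. Since $\mathcal L$ is self-adjoint, the gap estimate follows. Applying it to $\sigma=\max\Sigma$ gives $\sigma_{\max}\asymp h^{-2\beta}$. ∎

**Remark 2.1.** The bounds on $\mu$ give $\frac h2\|v\|_2\le\|v\|\le h\|v\|_2$. Passing to the Euclidean norm used in [1] therefore changes tolerances by at most a factor of two.

## 3 Time-parallelization and its depth analysis

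### 3.1 Solvers built from propagators

**Definition 3.1.** Let $\mathcal S$ be a set of step sizes containing $\tau_1,\ldots,\tau_N$. A solver has *depth* $d$ and *amplification* $\Gamma\in[1,\infty]$ if each block of its output $\mathcal V$ is a finite sum

$$
\mathcal V_n=\sum_ic_i\,\Psi(s_{i,1})\cdots\Psi(s_{i,d_i})\,\mathcal G_{j_i},\qquad s_{i,k}\in\mathcal S,\quad 0\le d_i\le d,\quad\sum_i|c_i|\le\Gamma .
$$

The scalars and indices may depend in any way on $\mathcal G$ and on the matrices.

This covers $d$ rounds of propagator applications on any number of processors, with free linear combinations and inner products. In particular, it covers MGRIT with any cycle, relaxation pattern, scalar weights or Krylov acceleration. For a nonzero initial guess, $\mathcal G$ is the initial residual. Backward Euler coarse steps are also covered, since $(I+s\mathcal L)^{-1}=\frac12(I+\Psi(2s))$.

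We use two accuracy requirements.

* **(R)** $\|\mathcal G-\mathcal A\mathcal V\|<\varepsilon\|\mathcal G\|$ for every $\mathcal G\ne0$.
* **(E)** $\max_n\|\mathcal U_n-\mathcal V_n\|<\varepsilon\|\mathcal U_0\|$ whenever $f=0$ and $\mathcal U_0\ne0$.

Unless stated otherwise, we consider a sequence of discretizations with

$$
N\to\infty,\qquad\kappa\to\infty,\qquad N^{-C_1}\le\varepsilon\le\varepsilon_0,\qquad\mathcal S\subset[\tau/C_0,\infty). \tag{3.1}
$$

Here $C_0\ge1$ and $C_1$ are fixed. We choose $\varepsilon_0=\varepsilon_0(C_0)$ so that $\ell=\log(1/\varepsilon)\ge17$ and $6\sqrt{C_0\lambda}\le e^{\lambda/2}$ for all $\lambda\ge2\ell$. Statements are understood for large $N$ and $\kappa$, and constants depend only on the fixed parameters. Define

$$
\kappa_*=\Big(\frac1\kappa+\frac\ell N\Big)^{-1}\asymp\min\{\kappa,N/\ell\},
$$

so that $\kappa_*\to\infty$.

Let $Z$ be the set of numbers $z=2/\sigma$, where $\sigma$ is an eigenvalue of $\mathcal L$. Its least element is $w_0=\tau/\kappa$. The eigenvalues of $\Psi(s)$ are the values on $Z$ of

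$$
\psi_s(w)=\frac{w-s}{w+s}.
$$

### 3.2 Lower bounds

We extrapolate from the spectrum to a nearby point $-w_*$, at which the recursion (2.1) is unstable. Put

$$
w_*=\frac{\tau\ell}N+\frac{w_0}\ell,\qquad\eta=\sqrt{w_0+w_*}.
$$

Then

$$
\eta^2\le(1+1/\ell)\,\tau/\kappa_*,\qquad\eta^2\le(1+\ell)w_*. \tag{3.2}
$$

In particular, $w_*\le s/2$ for all $s\in\mathcal S$. Set $b_0=1$ and, for $1\le n\le N$,

$$
b_n=-\frac{\tau_n-w_*}{\tau_n+w_*}b_{n-1},\qquad\varphi_n(w)=b_{n-1}-\psi_{\tau_n}(w)b_n=\frac{2\tau_n(w+w_*)\,b_{n-1}}{(w+\tau_n)(\tau_n+w_*)} .
$$

Since $|b_{n-1}|-|b_n|=2w_*|b_{n-1}|/(\tau_n+w_*)$, telescoping yields

$$
\sum_{n=1}^N|\varphi_n(w)|\le\frac{|w+w_*|}{w_*}\max_n\Big|\frac{\tau_n}{w+\tau_n}\Big|. \tag{3.3}
$$

Let $\mathcal C$ be the convex set of linear combinations of products of at most $d$ factors $\psi_s$, $s\in\mathcal S$, whose coefficients have absolute sum at most $\Gamma$.

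**Lemma 3.1.** *If a solver of depth $d$ and amplification $\Gamma$ meets (R) or (E), then there are $p_0,\ldots,p_{N-1}\in\mathcal C$ such that $R=1-\sum_{n=1}^N\varphi_np_{n-1}$ satisfies*

$$
R(-w_*)=1,\qquad|R(z)|\le2\varepsilon\,\frac{z+w_*}{w_*}\quad(z\in Z).
$$

*Proof.* The equality holds for every choice of the $p_n$, because $\varphi_n(-w_*)=0$.

To remove the dependence of the solver on the data, we use the following fact. Let $J_z$, $z\in Z$, be convex functions on a convex set. Suppose that for each probability vector $(\pi_z)$ there is a $p$ with $\sum_z\pi_zJ_z(p)<\varepsilon^2$. Then a single $p$ satisfies $J_z(p)<\varepsilon^2$ for all $z$. Otherwise the convex set of vectors dominating some $(J_z(p))_z$ would miss the open orthant $\{x:x_z<\varepsilon^2\text{ for all }z\}$. A separating hyperplane would then give a probability vector contradicting the hypothesis. Note also that every probability vector on $Z$ is the spectral distribution of some unit vector $v$.

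Put $\lambda=2Nw_*/\tau\ge2\ell$. We have $2x\le\log\frac{1+x}{1-x}\le3x$ on $[0,\frac12]$, and $\sum_n\tau_n^{-1}\ge N/\tau$. Hence

$$
|b_N|\le e^{-\lambda},\qquad\|b\|_2^2\ge\sum_{n=0}^Ne^{-3C_0\lambda n/N}\ge\frac N{4C_0\lambda}. \tag{3.4}
$$

Assume (E), and let $P_n=\prod_{j\le n}\psi_{\tau_j}$. Taking $\mathcal U_0=v$ and applying the fact for each $n$ gives $p_n\in\mathcal C$ with $|p_n-P_n|<\varepsilon$ on $Z$. Since $\sum_n\varphi_nP_{n-1}=1-b_NP_N$,

$$
R=b_NP_N-\sum_{n=1}^N\varphi_n(p_{n-1}-P_{n-1}).
$$

The claim follows from (3.3) and (3.4).

Assume (R), and take $\mathcal G_n=b_nv$. Since $|b_n|\le1$, each output block has the form $p_n(2\mathcal L^{-1})v$ with $p_n\in\mathcal C$. The scalar residuals are

$$
r_0=b_0-p_0,\qquad r_n=b_n-p_n+\psi_{\tau_n}p_{n-1}.
$$

The fact, applied on $\mathcal C^{N+1}$, gives one choice of the $p_n$ with $\|r(z)\|_2<\varepsilon\|b\|_2$ for all $z\in Z$. For this choice, $|p_N(z)|\le\sum_n|b_n-r_n(z)|\le2\sqrt{N+1}\,\|b\|_2$. Summation by parts gives

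$$
\|b\|_2^2-\sum_{n=1}^N\varphi_np_{n-1}=\sum_{n=0}^Nb_nr_n+b_Np_N .
$$

Divide by $\|b\|_2^2\ge1$ and absorb this factor into the $p_n$. By (3.4), $|R|\le\varepsilon+6\sqrt{C_0\lambda}\,e^{-\lambda}\le2\varepsilon$ on $Z$. ∎

Such a function must have many poles. We give a pole at $-a$ the weight

$$
g(a)=2\operatorname{artanh}\frac{\eta}{\sqrt{w_0+a}}\quad(a>w_*),\qquad g(\infty)=0.
$$

Long time steps thus carry little weight.

**Lemma 3.2.** *There is a constant $c_1>0$ with the following property. Let $\nu\ge1$, $a_1,\ldots,a_\nu\in(w_*,\infty]$, and*

$$
R(w)=\frac{P(w)}{\prod_{k=1}^\nu(1+w/a_k)},\qquad\deg P\le\nu .
$$

*Let $W\ge\eta^2$ satisfy $W^{1/(2\beta)}\max\{\nu,\ell^2\}\le c_1$. Suppose that $|R(-w_*)|\ge\frac12$ and that $|R(z)|\le3\varepsilon(z+w_*)/w_*$ for all $z\in Z$ with $z\le72W$. Then*

$$
\sum_{k=1}^\nu g(a_k)+2\nu g(W)\ge\ell-\log(216\ell). \tag{3.5}
$$

*Proof.* Put $a_0=w_*+3\eta^2$, so that $g(a_0)=\log3$, and define

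$$
F(w)=R(w)\,\frac{3\eta^2}{w+a_0}\Big(1+\frac wW\Big)^{-2\nu}.
$$

Then $|F(-w_*)|\ge\frac12$. By (3.2), $|F(z)|\le18\varepsilon\ell$ for $z\in Z$ with $z\le72W$. Below, $a$ runs through $a_0$, the finite $a_k$, and $2\nu$ copies of $W$. This list has at most $4\nu$ entries. Put $G=\sum_ag(a)$. We may assume $G\le\ell$, since otherwise (3.5) holds.

*Step 1: locating the maximum.* Let $M=\max_{w\ge w_0}|F(w)|=|F(\bar w)|$. For $w\ge2W$, Chebyshev's growth inequality gives $|P(w)|\le(4w/W)^\nu\max_{[W,2W]}|P|$. The factors $w+a_0$ and $1+w/a_k$ are nondecreasing, so

$$
|F(w)|\le M\,(4w/W)^\nu\,9^\nu(1+w/W)^{-2\nu}<M(36W/w)^\nu .
$$

Thus $\bar w\le36W$.

*Step 2: bounding $F$ off the half-line.* The even rational function $\Phi(y)=F(w_0+y^2)$ is bounded by $M$ on $\mathbb R$ and vanishes at infinity. Its poles are among the points $\pm i\alpha_a$, where $\alpha_a=\sqrt{w_0+a}$. Multiply it by $\prod_a(y-i\alpha_a)/(y+i\alpha_a)$ and apply the maximum principle in the upper half-plane. By evenness, we obtain for all $y$

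$$
|\Phi(y)|\le M\exp\sum_a\operatorname{artanh}x_a(y),\qquad x_a(y)=\frac{2\alpha_a|\operatorname{Im}y|}{\alpha_a^2+|y|^2}. \tag{3.6}
$$

At $y=i\eta$ this gives $\frac12\le Me^G$.

*Step 3: the width of the maximum.* Put $\bar y=\sqrt{\bar w-w_0}$ and $\Delta=\max\{\bar y/(9\nu),\,\eta/(2G)\}$. We claim that $\sum_ax_a\le\frac12$ on the disc $|y-\bar y|\le\Delta$. If $\Delta=\bar y/(9\nu)$, use $x_a\le\Delta/|y|\le1/(8\nu)$. Otherwise use $x_a\le2\Delta/\alpha_a$ and $G\ge2\sum_a\eta/\alpha_a$.

Since $\operatorname{artanh}$ is superadditive, (3.6) gives $|\Phi|\le2M$ on this disc. By Schwarz's lemma, $|\Phi(y)-\Phi(\bar y)|\le3M|y-\bar y|/\Delta$ there. Hence $|\Phi(y)|\ge M/2$ for $|y-\bar y|\le\Delta/6$.

*Step 4: finding a nearby eigenvalue.* For small $c_1$, Step 1 and Lemma 2.1 provide $z\in Z$ with

$$
|z-\bar w|\le\delta\bar w,\qquad\delta=CW^{1/(2\beta)}\le\frac1{300\max\{\nu,G^2\}}.
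$$

In particular $z\le72W$. Let $y=\sqrt{z-w_0}$. If $\bar y^2\ge w_0$, then $|y-\bar y|\le2\delta\bar y\le\Delta/6$. Otherwise $|y-\bar y|\le\sqrt{2\delta w_0}\le\eta/(12G)\le\Delta/6$. Therefore $M\le2|F(z)|\le36\varepsilon\ell$.

Step 2 now gives $e^G\ge1/(72\varepsilon\ell)$. Subtracting $g(a_0)=\log3$ from $G$ proves (3.5). ∎

The two lemmas give a lower bound with no restriction on the coefficients.

**Theorem 3.1.** *Assume (3.1) and $|\mathcal S|=O(\log N)$. Every solver of depth $d$ that meets (R) or (E) satisfies*

$$
(d+1)\sum_{s\in\mathcal S}\sqrt{\tau/s}\ \ge\ \big(\tfrac12-o(1)\big)\sqrt{\kappa_*}\,(\ell-\log\ell-6). \tag{3.7}
$$

*Proof.* The sum $\Theta=\sum_s\sqrt{\tau/s}$ is at least $1$, because some $\tau_n\le\tau$. We may therefore assume $d+1\le\sqrt{\kappa_*}\,\ell\le\sqrt{N\ell}$.

The function $R$ of Lemma 3.1 has the form required in Lemma 3.2. Each $s\in\mathcal S$ is repeated $d+1$ times among the $a_k$, so $\nu=(d+1)|\mathcal S|$. Take $W=\tau\log^4N$. Up to powers of $\log N$, the quantity $W^{1/(2\beta)}\max\{\nu,\ell^2\}$ is $O(N^{1/2-1/(2\beta)})$. It tends to zero because $\beta<1$, so Lemma 3.2 applies.

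Uniformly for $a\ge\tau/C_0$, we have $g(a)\le(2+o(1))\eta/\sqrt a$. Hence

$$
(2+o(1))(d+1)\frac\eta{\sqrt\tau}\Big(\Theta+\frac{2|\mathcal S|}{\log^2N}\Big)\ge\ell-\log(216\ell).
$$

The bracket containing $\Theta$ equals $(1+o(1))\Theta$. The result follows from (3.2) and the inequality $(1+1/\ell)^{-1/2}(\ell-\log(216\ell))\ge\ell-\log\ell-6$. ∎

On general meshes, no growing lower bound on depth alone is possible. If the $\tau_n$ are distinct, partial fractions solve (2.1) with depth one. This is the diagonalization idea of Maday and Rønquist [14]. The next theorem shows that every such shortcut needs large coefficients.

**Theorem 3.2.** *Assume (3.1), with $\mathcal S$ finite or infinite. If a solver of depth $d$ and amplification $\Gamma<\infty$ meets (R) or (E), then $\Lambda=\log(\Gamma/\varepsilon)$ satisfies*

$$
(d+\Lambda)\Lambda\ge c\,\kappa_*\ell^2\asymp\min\{\kappa\ell^2,N\ell\}. \tag{3.8}
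$$

*Proof.* Let $576\le X\le\kappa_*/(4C_0)$. On the disc $|w|\le X\eta^2$, (3.2) gives $|w|/s\le\vartheta:=2C_0X/\kappa_*\le\frac12$ for all $s\in\mathcal S$. So $|\psi_s|\le e^{3\vartheta}$ there. By (3.3), the function $R$ of Lemma 3.1 is analytic on the disc, with

$$
|R|\le1+2(X+1)(1+\ell)\,\Gamma e^{3\vartheta d}.
$$

By Cauchy's estimates, $R$ is within $\varepsilon$, on $|w|\le X\eta^2/2$, of its Taylor polynomial of some order

$$
1\le\nu\le C(\Lambda+dX/\kappa_*+\log X).
$$

We claim that $\nu\ge\ell\sqrt X/120$. We may assume $\nu\le\ell\sqrt X\le\sqrt{N\ell}$. Then Lemma 3.2 applies to the Taylor polynomial, with all $a_k=\infty$ and $W=X\eta^2/144\le\tau$. Since $g(W)\le30/\sqrt X$ and $\ell-\log(216\ell)\ge\ell/2$, the claim follows.

For $X$ above a constant $X_0\ge576$, the term $\log X$ can be absorbed. Thus

$$
\Lambda+dX/\kappa_*\ge c_2\ell\sqrt X\qquad\text{for }X_0\le X\le\kappa_*/(4C_0).
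$$

Choose $X=\max\{X_0,(2\Lambda/(c_2\ell))^2\}$. Since $\Lambda\ge\ell$, we have $X\asymp(\Lambda/\ell)^2$. If $X\le\kappa_*/(4C_0)$, the last display gives $d\Lambda\ge c\kappa_*\ell^2$. Otherwise $\Lambda^2\ge c\kappa_*\ell^2$. ∎

**Remark 3.1.** For (E) on uniform meshes with $\kappa\ge N/\ell$, the trade-off (3.8) is attained up to constants. The power $x^i$ is within $2e^{-k^2/(2i)}$ on $[-1,1]$ of a polynomial of degree at most $k$ [15]. Being bounded on $[-1,1]$, that polynomial has coefficients with absolute sum $e^{O(k)}$. Apply this with $x=\psi_\tau^j$, $i\le N/j$ and $k=\lceil2\sqrt{N\ell/j}\rceil$, for any integer $1\le j\le N/\ell$. The result has $d=O(jk)$ and $\Lambda=O(k)$, so $(d+\Lambda)\Lambda=O(N\ell)$.

### 3.3 A matching algorithm

Now let the temporal mesh be uniform. Fix an integer $m\ge2$ and use the MGRIT hierarchy

$$
\mathcal S_m=\{m^l\tau:\ 0\le l\le\log_mN\}.
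$$

Take $\tau$ as the unit of time, so that $w_0=1/\kappa\le1$. With $\alpha_l=\sqrt{m^l+w_0}$, define the rational Chebyshev function

$$
\omega=\tfrac12\big(B+B^{-1}\big),\qquad B(w)=\prod_l\Big(\frac{\alpha_l+\sqrt{w_0-w}}{\alpha_l-\sqrt{w_0-w}}\Big)^d .
$$

It is even in the square root, hence rational in $w$. It satisfies $|\omega|\le1$ on $[w_0,\infty)$, and its only poles are the points $-m^l$, of order $d$. By partial fractions, it belongs to

$$
V_d=\operatorname{span}\{\psi_s^i:\ s\in\mathcal S_m,\ 0\le i\le d\}.
$$

Put $\xi(\zeta)=(\zeta+1)/(\zeta-1)$ and expand

$$
\frac{1-\omega(w)/\omega(\xi(\zeta))}{1-\zeta\psi_1(w)}=\sum_{n\ge0}k_n(w)\zeta^n . \tag{3.9}
$$

For small $\zeta\ne0$, the denominator has a single simple zero $w=\xi(\zeta)$, where the numerator also vanishes. So the left side belongs to $V_d$. By Cauchy's formula, each $k_n$ does too. The following algorithm therefore has depth $d$.

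**Algorithm 1.** Rational Chebyshev solver for (2.1).

* **Step 1.** For all $j$ and all $s\in\mathcal S_m$ in parallel, compute $\Psi(s)^i\mathcal G_j$ for $i=1,\ldots,d$.
* **Step 2.** Form the linear combinations $\mathcal V_n=\sum_{j\le n}k_{n-j}(2\mathcal L^{-1})\mathcal G_j$.

**Lemma 3.3.** *For $1\le\lambda\le\ell$, Algorithm 1 satisfies*

$$
\frac{\|\mathcal G-\mathcal A\mathcal V\|}{\|\mathcal G\|}\le\frac{e^\lambda}{\sinh(dH_0)},\qquad H_0=\frac{2+o(1)}{1-m^{-1/2}}\sqrt{\frac1\kappa+\frac\lambda{3N}},
$$

*where $H_0$ does not depend on $d$.*

*Proof.* The map $\xi$ sends $|\zeta|\le e^{-\lambda/N}$ onto the disc with diameter $[-1/q,-q]$, where $q=\tanh(\lambda/(2N))\ge\lambda/(3N)$. For $w$ in that disc, put $x=\operatorname{Re}\sqrt{w_0-w}$. Then

$$
x_0:=\sqrt{1/\kappa+\lambda/(3N)}\le x\le2\sqrt N,\qquad|w_0-w|\le2x^2 .
$$

Consequently

$$
\log|B(w)|=d\sum_l\operatorname{artanh}\frac{2\alpha_lx}{\alpha_l^2+|w_0-w|}\ge dH(x),\qquad H(x)=\sum_l\frac{2\alpha_lx}{\alpha_l^2+2x^2}.
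$$

The function $H$ increases on $[0,1/\sqrt2]$. On $[1/\sqrt2,2\sqrt N]$ it is bounded below by a positive constant, because some $\alpha_l$ is within a fixed factor of $x$. Since $x_0\to0$,

$$
H(x_0)=(2+o(1))\,x_0\sum_{l\ge0}m^{-l/2}\to0 .
$$

So the minimum of $H$ on $[x_0,2\sqrt N]$ is $H_0=H(x_0)$. It follows that $1/\omega(\xi(\zeta))$ is analytic for $|\zeta|\le e^{-\lambda/N}$ and bounded there by $1/\sinh(dH_0)$.

Fix an eigenmode $z$. By (3.9), its residuals are the first $N+1$ Taylor coefficients of $\omega(z)\,\omega(\xi(\zeta))^{-1}\sum_n\mathcal G_n\zeta^n$. Apply Parseval's identity on $|\zeta|=e^{-\lambda/N}$ and use $|\omega(z)|\le1$. Removing the weights $e^{-\lambda n/N}$ costs at most a factor $e^\lambda$. Summing over the eigenmodes finishes the proof. ∎

Together with Theorem 3.1, this gives the main result.

**Theorem 3.3.** *Assume (3.1), a uniform temporal mesh and $\mathcal S=\mathcal S_m$. Let $D$ be the least depth of a solver that meets (R), with no restriction on amplification. Then*

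$$
D\asymp\min\{\sqrt\kappa\,\ell,\ \sqrt{N\ell}\}.
$$

*If moreover $\ell\to\infty$ and $\kappa\ell=o(N)$, then*

$$
D=(1+o(1))\,\frac{1-m^{-1/2}}2\,\sqrt\kappa\,\log\frac1\varepsilon .
$$

*Proof.* We have $\sum_{s\in\mathcal S_m}\sqrt{\tau/s}\le(1-m^{-1/2})^{-1}$, and $\kappa_*\sim\kappa$ when $\kappa\ell=o(N)$. Both lower bounds thus follow from (3.7). By Lemma 3.3, Algorithm 1 meets (R) once $dH_0\ge\ell+\lambda+1$. The choice $\lambda=\ell$ gives $D=O(\sqrt{\kappa_*}\,\ell)$, and $\lambda=1$ gives the asymptotic upper bound. ∎

**Remark 3.2.** The obstruction comes from using only steps that are not much shorter than the fine step. Suppose that $\mathcal S_m$ is extended by the steps $m^{-l}\tau$ down to $\tau/\kappa$. In the proof of Lemma 3.3, every $x\in[x_0,2\sqrt N]$ is then within a fixed factor of some $\alpha_l$. Hence $H\ge c$ on this interval, and depth $O(\ell)$ suffices.

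## 4 Test problems and consequences for MGRIT

We apply the theorems to the settings of [1]. Throughout this section $N\asymp1/h$, and $\varepsilon$ is as in (3.1). Lemma 2.1 then gives $\kappa_*\sim\kappa\asymp N^{2\beta-1}$.

**Example 4.1 (uniform partitions).** Theorem 3.3 gives $D\asymp N^{\beta-1/2}\ell$. For the order pairs $\{0.6,0.7\}$, $\{0.8,0.8\}$ and $\{0.95,0.65\}$ tested in [1], the exponents are $0.2$, $0.3$ and $0.45$. Counted in sequential solves, the best speedup over time-stepping has order $N^{3/2-\beta}/\ell$, however many processors are used.

**Example 4.2 (the V-cycle on nonuniform partitions).** Take any mesh with $\tau_n\ge\tau/C_0$, and the FCF V-cycle of [1] with fixed $m$ and $\log_mN$ coarsenings. A cycle has $O(\log N)$ parallel stages. Each stage forms signed sums of at most three vectors, each propagated at most once. So $k$ cycles have $d=O(k\log N)$ and $\log\Gamma=O(k\log N)$. By Theorem 3.2, meeting (R) or (E) requires

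$$
k\ge c\,N^{\beta-1/2}\,\frac{\log(1/\varepsilon)}{\log N}. \tag{4.1}
$$

Suppose that a cycle reduces every residual by a factor $\rho<1$. Then $\lfloor\ell/\log(1/\rho)\rfloor+1$ cycles meet (R), and (4.1) gives

$$
\rho\ge1-CN^{1/2-\beta}\log N .
$$

Hence the multilevel algorithm admits no mesh-independent residual bound below one in this regime.

**Example 4.3 (Krylov acceleration on piecewise uniform partitions).** Suppose in addition that the mesh has a bounded number of uniform pieces. Level $l$ then has a bounded number of step sizes, all at least $m^l\tau/C_0$. Thus $|\mathcal S|=O(\log N)$ and $\sum_s\sqrt{\tau/s}=O(1)$. By Theorem 3.1, the count (4.1) persists under GMRES, or any other acceleration by scalar coefficients.

These conclusions are consistent with the small two-level factors reported in [1]. Those were measured for $N=h^{-2}$ and $N=h^{-3}$, where $\kappa\to0$ as $h\to0$.

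## 5 Conclusion

We have determined the least depth with which the fine and coarsened propagators of the space-time FE scheme can reduce every residual. Under (3.1) and on uniform temporal meshes, its order is $\min\{\sqrt\kappa\,\ell,\sqrt{N\ell}\}$. The leading constant is $\frac12(1-m^{-1/2})$ when $\ell\to\infty$ and $\kappa\ell=o(N)$. On nonuniform meshes satisfying (3.1), a depth of smaller order forces exponentially large coefficients.

The lower bounds concern worst-case data for the discrete system, and smooth data may be easier. They do not cover solvers that multiply by the stiffness matrix directly, coarsen in space, or use much shorter or complex steps, as in [16]. Algorithm 1 establishes sharpness in exact arithmetic, and we make no claim about its rounding errors. The leading constant when $\kappa\ell$ is not small compared with $N$ remains open.

## References

[1] X. Q. Yue, S. Shu, X. W. Xu, W. P. Bu and K. J. Pan, Parallel-in-time with fully finite element multigrid for 2-D space-fractional diffusion equations, arXiv:1805.06688.

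[2] J.-L. Lions, Y. Maday and G. Turinici, Résolution d'EDP par un schéma en temps "pararéel", C. R. Acad. Sci. Paris Sér. I, 332 (2001), 661–668.

[3] R. D. Falgout, S. Friedhoff, Tz. V. Kolev, S. P. MacLachlan and J. B. Schroder, Parallel time integration with multigrid, SIAM J. Sci. Comput., 36 (2014), C635–C661.

[4] B. S. Southworth, Necessary conditions and tight two-level convergence bounds for parareal and multigrid reduction in time, SIAM J. Matrix Anal. Appl., 40 (2019), 564–608.

[5] A. Hessenthaler, B. S. Southworth, D. Nordsletten, O. Röhrle, R. D. Falgout and J. B. Schroder, Multilevel convergence analysis of multigrid-reduction-in-time, arXiv:1812.11508.

[6] X. Yue, K. Pan, J. Zhou, Z. Weng, S. Shu and J. Tang, A multigrid-reduction-in-time solver with a new two-level convergence for unsteady fractional Laplacian problems, arXiv:1906.06829.

[7] S.-L. Wu and T. Zhou, Convergence analysis for three parareal solvers, SIAM J. Sci. Comput., 37 (2015), A970–A992.

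[8] S. Friedhoff and B. S. Southworth, On "optimal" h-independent convergence of parareal and MGRIT using Runge–Kutta time integration, arXiv:1906.06672.

[9] B. Jin, Q. Lin and Z. Zhou, Optimizing coarse propagators in parareal algorithms, arXiv:2311.15320.

[10] N. I. Achieser, Theory of Approximation, Ungar, 1956.

[11] E. B. Saff and V. Totik, Logarithmic Potentials with External Fields, Springer, 1997.

[12] H. Ehlich and K. Zeller, Schwankung von Polynomen zwischen Gitterpunkten, Math. Z., 86 (1964), 41–44.

[13] A. Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, Numer. Math., 33 (1979), 181–193.

[14] Y. Maday and E. M. Rønquist, Parallelization in time through tensor-product space-time solvers, C. R. Math. Acad. Sci. Paris, 346 (2008), 113–118.

[15] S. Sachdeva and N. K. Vishnoi, Faster algorithms via approximation theory, Found. Trends Theor. Comput. Sci., 9 (2014), 125–210.

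[16] M. J. Gander, J. Liu, S.-L. Wu, X. Yue and T. Zhou, ParaDiag: parallel-in-time algorithms based on the diagonalization technique, arXiv:2005.09158.
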